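# CROSS-VALIDATORY SUBSET SELECTION IN STOCHASTIC REGRESSION: A CORRECTED THEOREM WITH AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract:* Theorem 1 of Yao and Tong (1994) states that kernel cross-validation selects the optimum subset of regressors consistently from absolutely regular data. We show that it is false as printed, even for independent data and Gaussian kernels, and we give an elementary proof of a corrected version. Under the original assumptions and three regularity conditions used tacitly in the original argument, the selection is consistent if a limiting ratio of squared bias to risk is below one, and inconsistent if it is above one. In particular, the original conclusion holds for all the original bandwidths if the support is a box, the regression function is twice continuously differentiable, the noise is non-degenerate, and the kernels are even in each coordinate with finite variances.

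*Key words and phrases:* Absolute regularity, bias, consistency, cross-validation, empirical measure, subset selection.

## 0. Introduction

Cross-validation of kernel estimates was studied as a means of choosing regressors by Zhang (1991) for independent data, and by Cheng and Tong (1992, 1993) for the order of an autoregression. Yao and Tong (1994), hereafter YT, treated arbitrary subsets of stochastic regressors. For related criteria see Vieu (1995) and Tschernig and Yang (2000). The argument of YT rests on Hoeffding decompositions, the U-statistic bounds of Yoshihara (1976) and a uniform convergence theorem of Roussas (1988), and its quadratic terms are only sketched.

Our aim is a simpler proof of their consistency theorem. At the printed strength this is impossible, because the theorem is false. Its proof discards the squared bias of the kernel estimate, and this term can decide the selection. We prove instead an expansion that retains the bias, under three extra conditions on which the original argument also relies. It gives consistency wherever the steps of that argument are valid, and also in standard situations where they are not. We do not claim that the extra conditions are the weakest possible, and one borderline case remains open.

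The method is to expand the criterion in the centred empirical measure, in the manner of von Mises (1947). Everything is then centred from the start, so no projections are needed, and a single moment lemma handles under-fitting and over-fitting together. The only probabilistic theorem quoted is Bernstein's inequality. The moment lemma is proved by cutting a set of time indices at a gap. This device comes from Yoshihara (1976) and, in the largest-gap form used here, from Doukhan and Louhichi (1999). That cross-validation measures squared bias plus variance is familiar from bandwidth selection (Härdle and Marron (1985), Härdle and Vieu (1992)).

The model is recalled in §1. The results are stated in §2, where the corrected theorem is deduced from the expansion. Two counterexamples are given in §3. The appendices contain the remaining proofs.

## 1. Model

Let $\xi_t=(Y_t,X_t)\in R\times R^L$, $t\ge1$, be strictly stationary. Put $F(X_t)=E(Y_t|X_t)$ and $\epsilon_t=Y_t-F(X_t)$. For a non-empty $S\subset\{1,\dots,L\}$, write
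$$Z_t=(X_{ti})_{i\in S},\qquad F_S(Z_t)=E(Y_t|Z_t),\qquad \sigma^2(S)=E\{Y_t-F_S(Z_t)\}^2 .$$

**Definition.** The subset $S$ is *adequate* if $\sigma^2(S)=E\epsilon_t^2$, or equivalently if $F_S(Z_t)=F(X_t)$ a.s. It is *optimum* if it is adequate and every other adequate subset has more elements.

(M1) An optimum subset $S_0$ exists.

## 2. Cross-Validatory Selection

The assumptions labelled M and K are those of YT. The letters $c$ and $C$ denote positive constants that do not depend on the sample size $N$.

(M2) $X_t$ has a density $f$, and $G=\{f>0\}$ is compact.

(M3) $f$ is Lipschitz on $G$.

(M4) $E(\epsilon_t\mid X_t,\xi_{t-1},\dots,\xi_1)=0$.

(M5) $EY_t^6<\infty$.

(M6) $F$ is Hölder continuous on $G$ with exponent $\mu>0$.

(M7) $\beta_j=O(j^{-a})$ for some $a>6$.

Here $2\beta_j$ is the supremum over $t$ of the total variation norm of the difference between the joint law of $(\xi_s)_{s\le t}$ and $(\xi_s)_{s\ge t+j}$ and the product of their laws. We set $\beta_0=1$. By (M2), (M3) and (M6), both $F_S$ and the density $f_S$ of $Z_t$ are bounded. Let $G_S$ be the projection of $G$ on the coordinates in $S$.

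For $k=|S|$, take a probability density $p_k$ on $R^k$ and a bandwidth $h=h(S)=N^{-\lambda(S)}$. Put $n=n(S)=Nh^k$. With $0/0=0$, define
$$\mathrm{CV}(S)=\frac1N\sum_{s=1}^N\left\{Y_s-\frac{\sum_{t\ne s}Y_t\,p_k((Z_s-Z_t)/h)}{\sum_{t\ne s}p_k((Z_s-Z_t)/h)}\right\}^2 ,$$
and let $S_{cv}$ minimize $\mathrm{CV}(S)$.

(K1) Each $p_k$ is bounded and Lipschitz.

(K2) $0<|S|\lambda(S)<1/2$.

(K4) $(|S|+\mu)\lambda(S)>1/2$.

(K5) $|S|\lambda(S)<|S'|\lambda(S')$ whenever $|S|<|S'|$.

YT also impose, in (M7) and in their (K3), conditions on an auxiliary integer $N_2=[N/(2N_1)]$. These always hold with $N_1=[N/2]$ and $N_2=1$, so we omit them. We call the whole list the *original assumptions*. Theorem 1 of YT asserts that they imply $\Pr(S_{cv}=S_0)\to1$.

To correct this, introduce the smoothed density, the smoothed regression function and the bias:
$$q(z)=h^{-k}Ep_k\Big(\frac{z-Z_1}h\Big),\qquad m(z)=\frac{E\{Y_1p_k((z-Z_1)/h)\}}{h^kq(z)},\qquad b=m-F_S .$$
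The extra conditions are as follows.

(C1) For every $S$ and all large $N$, $q(Z_1)\ge c$ a.s.

(C2) $E\epsilon_1^2>0$.

(C3) Either $\mu\le1$, or $|b(Z_1)|\le Ch^\mu$ a.s. for every adequate $S$.

**Remark 1.** Condition (C1) holds if $G$ is a finite union of boxes (products of non-degenerate compact intervals) and each kernel gives positive mass to every orthant. Indeed $f\ge c$ on $G$ by (M2) and (M3), so $f_S\ge c$ on $G_S$. Moreover, each point of $G_S$ is a corner of a cube of fixed size contained in $G_S$.

Define the squared bias and, for adequate $S$, the risk by
$$B(S)=Eb(Z_1)^2,\qquad R(S)=B(S)+\frac{\gamma(S)}{n(S)},\qquad \gamma(S)=E\Big\{\frac{\epsilon_1^2}{f_S(Z_1)}\Big\}\int p_k^2 .$$
Finally, with an empty maximum read as zero, let
$$\Lambda=\limsup_{N\to\infty}\ \max\{B(S_0)/R(S):\ S\text{ adequate},\ S\ne S_0\}.$$

**Theorem 1.** *Let the original assumptions and* (C1)–(C3) *hold.*

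(i) *If $\Lambda<1$, then $\Pr(S_{cv}=S_0)\to1$.*

(ii) *If $\Lambda>1$, then $\liminf\Pr(S_{cv}=S_0)=0$.*

The theorem follows from an expansion proved in Appendix A.

**Lemma 1.** *Under the assumptions of Theorem 1:*

(i) *$\mathrm{CV}(S)\to\sigma^2(S)$ in probability for every $S$;*

(ii) *if $S$ is adequate, then $0<\gamma(S)<\infty$ and*
$$\mathrm{CV}(S)=\frac1N\sum_{t=1}^N\epsilon_t^2+R(S)\{1+o_p(1)\}.$$

**Proof of Theorem 1.** As in YT, part (i) of the lemma eliminates the inadequate subsets. If $S\ne S_0$ is adequate, (K5) gives $n(S)=o(n(S_0))$, so
$$R(S_0)/R(S)=B(S_0)/R(S)+o(1).$$
If $\Lambda<1$, part (ii) therefore gives $\Pr\{\mathrm{CV}(S_0)<\mathrm{CV}(S)\}\to1$ for each of the finitely many such $S$. If $\Lambda>1$, it gives $\Pr\{\mathrm{CV}(S)<\mathrm{CV}(S_0)\}\to1$ for some $S$ along a subsequence. ∎

**Remark 2.** The proof in YT uses all three extra conditions. It takes $1/f_S$ to be bounded and the density estimate to converge uniformly on the support, which together imply (C1) by Lemma 3 below. Its display (2.9) requires (C2). Its bound on $H(e_t)$, following its (A.4), amounts to the second alternative in (C3). Given these conditions, Lemma 1(ii) of YT holds for $S_0$ exactly when $B(S_0)=o(1/n(S_0))$, and then $\Lambda=0$.

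Consistency does not require a negligible bias. The next result, proved in Appendix B, covers the entire original range of bandwidths.

**Theorem 2.** *Let the original assumptions and* (C2) *hold. Suppose that $G$ is a box, that $F$ is twice continuously differentiable on $G$, and that each $p_k$ is even in each coordinate and has finite second moments. Then $\Pr(S_{cv}=S_0)\to1$.*

## 3. Examples

In both examples $L=2$ and $\mu=1$. The $X_t$ are independent and uniform on $G$, and the $\epsilon_t$ are independent standard normal variables, independent of the $X_t$. The original assumptions hold with $S_0=\{1\}$, and so do (C1)–(C3), by Remark 1. We show that $R(\{1,2\})=o(B(\{1\}))$. Lemma 1 then gives
$$\Pr(S_{cv}=\{1,2\})\to1,$$
contrary to Theorem 1 of YT.

**Example 1.** Let
$$G=([-1,0]\times[0,1])\ \cup\ ([0,1]\times[2,3])\ \cup\ ([2,3]\times[0,1]).$$
Let $F=0$ on the first square and $F=1$ on the other two. The squares are at least a unit distance apart, so $F$ is Lipschitz on $G$. Since $F(X_t)=I(X_{t1}>0)$ a.s., we have $\sigma^2(\{1\})=1$, whereas $\sigma^2(\{2\})=7/6$. Use standard Gaussian kernels and any bandwidths satisfying (K2), (K4) and (K5), for instance the choice $\lambda(S)=1/(2|S|+1)$ suggested by YT.

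For $S=\{1\}$ and $0<z<h\le1/2$, we have $1-m(z)\ge\int_1^2p_1$. Hence $B(\{1\})\ge ch\ge cN^{-1/2}$ by (K2). For $S=\{1,2\}$, the separation of the squares gives $|b|\le Ch^{-2}\exp\{-1/(2h^2)\}$. Hence $R(\{1,2\})=o(N^{-1/2})$, again by (K2).

**Example 2.** A disconnected support is not essential. Let $G=[0,1]^2$ and $F(x)=x_1$. Let $p_1$ be the normal density with mean and variance one, and let $p_2$ be standard Gaussian. Take $\lambda=0.27$ for singletons and $\lambda=0.2$ for the pair.

For $S=\{1\}$, we have $b(z)/h\to-1$ uniformly on $[1/4,3/4]$, so $B(\{1\})\ge cN^{-0.54}$. For the pair, the bound $B=O(h^3)$ of Appendix B applies, so $R(\{1,2\})=O(N^{-0.6})$.

## Appendix A: Proof of Lemma 1

Let $P$ be the law of $\xi_1$, let $P_N$ be the empirical law, and put $\nu=N(P_N-P)$. We write $Pg$ for $\int g\,dP$, $\|g\|_r$ for the norm in $L^r(P)$, and $\nu^r\psi$ for $\int\psi\,d\nu^{\otimes r}$. For a point $u=(y,x)$, put $e(u)=1+|y|$. A function $\psi$, which may depend on $N$, is *admissible* if
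$$|\psi(u_1,\dots,u_r)|\le C\max_ie(u_i)^2 .$$

Fix $S$, and write $p=p_k$ and $B=B(S)$. By (K2), $N^{1/2}=o(n)$. We use two lemmas, proved at the end of this appendix.

**Lemma 2.** *Assume* (M5) *and* (M7).

(i) *If $|\psi(u,u')|\le g(u)g(u')$, then $|E\nu^2\psi|\le CN\|g\|_3^2$. In particular, $E(\nu g)^2\le CN\|g\|_3^2$ for any $g\in L^3(P)$.*

(ii) *Suppose $\psi(u,u')$ is admissible, $\psi\to0$ in $P\otimes P$-probability, and $E\psi(\xi_s,\xi_t)\to0$ for all fixed $s\ne t$. Then $N^{-1}\nu^2\psi=E\psi(\xi_1,\xi_1)+o_p(1)$.*

(iii) *If $\psi(u,u',u'')$ is admissible, then $\nu^3\psi=O_p(N^{3/2})$.*

**Lemma 3.** *Under the original assumptions,*
$$\sup_{z\in G_S}\Big|\frac1n\sum_{t=1}^Np\Big(\frac{z-Z_t}h\Big)-q(z)\Big|=O_p(n^{-0.3}).$$

**Proof of Lemma 1.** For $u=(y,x)$ write $z=(x_i)_{i\in S}$ and $\epsilon=y-F(x)$, and likewise with primes. Confine all points to a set of $P$-measure one on which $z\in G_S$, $q(z)\ge c$ for all large $N$, and, if $S$ is adequate, $F(x)=F_S(z)$. The weight $\kappa(z,z')=p((z-z')/h)/q(z)$ satisfies
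$$0\le\kappa\le C,\qquad\int\kappa(z,z')\,dP(u')=h^k,\qquad\int\kappa(z,z')\,dP(u)\le Ch^k.\tag{A.1}$$
A Lipschitz density vanishes at infinity, so $\kappa(z,z')\to0$ when $z\ne z'$.

For a fixed bounded $g$, put $Tg(z)=h^{-k}\int\kappa(z,z')g(z')\,dP(u')$. This is a ratio of two convolutions, which converge in $L^1(dz)$ to $gf_S$ and $f_S$. Thus $Tg\to g$ boundedly in $P$-probability. In particular, $m=TF_S$ and $b$ are bounded, and $B\to0$.

*The expansion.* Put $\eta(u)=y-m(z)$ and $\tau(z)=\kappa(z,z)/n$, and let
$$A(z)=\frac1n\int\kappa(z,z')\{y'-m(z)\}\,d\nu(u'),\qquad D(z)=\frac1n\int\kappa(z,z')\,d\nu(u').$$
By Lemma 3, $\Delta=\sup|D|+\sup\tau=O_p(n^{-0.3})$. By (A.1), $nPA^2$ has the form $N^{-1}\nu^2\psi$ with $|\psi(u',u'')|\le Ce(u')e(u'')$. So $PA^2=O_p(1/n)$ by Lemma 2(i).

Both $(P_N-P)A^2$ and $(P_N-P)(\eta AD)$ have the form $N^{-1}n^{-2}\nu^3\psi$ with $\psi$ admissible. By Lemma 2(iii) they are $O_p(N^{1/2}n^{-2})=o_p(1/n)$. Also $|P(\eta AD)|=|P(bAD)|\le\Delta(B\cdot PA^2)^{1/2}$. Therefore
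$$P_NA^2=PA^2+o_p(1/n),\qquad P_N(\eta AD)=o_p(B+1/n).\tag{A.2}$$

The definitions of $q$ and $m$ give
$$\sum_t\kappa(z,Z_t)=n\{1+D(z)\},\qquad\sum_t\kappa(z,Z_t)\{Y_t-m(z)\}=nA(z).$$
Remove the terms $t=s$. When $\Delta\le1/2$, the $s$th residual in $\mathrm{CV}(S)$ is then the value at $\xi_s$ of $\eta-(A-\tau\eta)/(1+D-\tau)$. Its square is
$$\eta^2-2(\eta A-\tau\eta^2)+A^2+2\eta AD+O\{\Delta(A^2+\tau\eta^2)+(\Delta^2+\tau)|\eta A|\}.$$
By the Cauchy–Schwarz inequality, $P_N|\eta A|=O_p(n^{-1/2})$, so the remainder has sample mean $O_p(n^{-1.1})$. With (A.2), this gives
$$\mathrm{CV}(S)=P_N\eta^2-2P_N(\eta A-\tau\eta^2)+PA^2+o_p(B+1/n).\tag{A.3}$$

All terms after the first are $o_p(1)$. Moreover $P\eta^2=\sigma^2(S)+B$, and $(P_N-P)\eta^2=O_p(N^{-1/2})$ by Lemma 2(i). This proves (i). For (ii), let $S$ be adequate, so that $\eta=\epsilon-b$. We evaluate the three terms of (A.3).

*The first term.* We have
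$$P_N\eta^2-P_N\epsilon^2-B=(P_N-P)b^2-2P_N(\epsilon b).$$
By Lemma 2(i), (M4) and Hölder's inequality, the right side has mean square at most $CN^{-1}(\|b^2\|_3^2+\|\epsilon\|_6^2\|b\|_3^2)\le CN^{-1}\|b\|_3^2$.

If $\mu\le1$, then (K4) gives $k\lambda(S)>1/4$, that is, $N^{-1/2}=o(n^{-2/3})$. Since $\|b\|_3\le CB^{1/3}$, it follows that $N^{-1/2}\|b\|_3=o(B+1/n)$. Under the other alternative in (C3), $N^{-1/2}\|b\|_3\le CN^{-1/2}h^\mu=o(1/n)$ by (K4). In both cases
$$P_N\eta^2=P_N\epsilon^2+B+o_p(B+1/n).\tag{A.4}$$

*The second term.* Write
$$P_N(\eta A)=(Nn)^{-1}\nu^2\psi-P(bA),\qquad\psi(u,u')=\eta(u)\kappa(z,z')\{y'-m(z)\}.$$
This $\psi$ is admissible and tends to zero $P\otimes P$-a.e. For $s\ne t$,
$$\psi(\xi_s,\xi_t)=\{\epsilon_s-b(Z_s)\}\,\kappa(Z_s,Z_t)\,\{\epsilon_t+F_S(Z_t)-F_S(Z_s)-b(Z_s)\}.$$
The product $\epsilon_s\epsilon_t\kappa(Z_s,Z_t)$ has mean zero by (M4). Also $b(Z_s)\to0$ in probability, and $\kappa(Z_s,Z_t)\{F_S(Z_t)-F_S(Z_s)\}\to0$ whether or not $Z_s=Z_t$. Dominated convergence gives $E\psi(\xi_s,\xi_t)\to0$. By parts (ii) and (i) of Lemma 2,
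$$(Nn)^{-1}\nu^2\psi=P(\tau\eta^2)+o_p(1/n)=P_N(\tau\eta^2)+o_p(1/n).$$

Next, $P(bA)=n^{-1}\nu g$, where $g(u')=\int b(z)\kappa(z,z')\{y'-m(z)\}\,dP(u)$. The Cauchy–Schwarz inequality gives $g^2\le Ch^ke^2H$, where $H(z')=\int b(z)^2\kappa(z,z')\,dP(u)$. By (A.1), $H\le CB$ and $PH=h^kB$. Hence
$$\|g\|_3^2\le Ch^k\|e\|_6^2\|H\|_3\le Ch^{4k/3}B,$$
and Lemma 2(i) gives $E\{P(bA)\}^2\le Ch^{k/3}B/n$. Consequently
$$P_N(\eta A-\tau\eta^2)=o_p(B+1/n).\tag{A.5}$$

*The third term.* Split $A=A_1+A_2$ according to $y'-m(z)=\epsilon'+\{F_S(z')-m(z)\}$. By the Cauchy–Schwarz inequality and Lemma 2(i), $E(nPA_2^2)\le C\|g\|_3^2$, where now
$$g(u')^2=h^{-k}\int\kappa(z,z')^2\{F_S(z')-m(z)\}^2\,dP(u).$$
This $g$ is bounded, and $Pg^2\le CP\{T(F_S^2)-(TF_S)^2\}\to0$. So $nPA_2^2=o_p(1)$.

Further, $nPA_1^2=N^{-1}\nu^2\psi$, where now $\psi(u',u'')=\epsilon'\epsilon''J(z',z'')$ and
$$J(z',z'')=h^{-k}\int\kappa(z,z')\kappa(z,z'')\,dP(u)\le C\int p(v)\,p\Big(v+\frac{z'-z''}h\Big)dv .$$
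Thus $J$ is bounded and tends to zero off the diagonal. By (M4), $E\psi(\xi_s,\xi_t)=0$ for $s\ne t$. Lemma 2(ii) gives $nPA_1^2=E\{\epsilon_1^2J(Z_1,Z_1)\}+o_p(1)$, where
$$J(z,z)=\int p(v)^2\,(f_S/q^2)(z+hv)\,dv .$$
The function $f_S/q^2$, taken as zero off the bounded set $\{f_S>0\}$, is uniformly bounded and converges in measure to $I(f_S>0)/f_S$. It therefore converges in $L^1(dz)$. By continuity of translation in $L^1$, $J(Z_1,Z_1)\to\int p^2/f_S(Z_1)$ boundedly in probability. Hence $\gamma(S)$ is finite, it is positive by (C2), and
$$nPA^2=\gamma(S)+o_p(1).\tag{A.6}$$

Substituting (A.4)–(A.6) in (A.3) proves (ii). ∎

**Proof of Lemma 2.** For $t=(t_1,\dots,t_r)\in\{1,\dots,N\}^r$, define the signed measure
$$M_t=E\bigotimes_{i=1}^r(\delta_{\xi_{t_i}}-P).$$
Then $E\nu^r\psi=\sum_tM_t\psi$, and $M_t=0$ when $r=1$. Put $\|M\|=\int\max_ie(u_i)^4\,d|M|$. Since $e\ge1$, we have $\|M\otimes M'\|\le\|M\|\,\|M'\|$. In the products below, the $i$th coordinate always goes with $t_i$.

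Sort the indices and cut them at a gap of length $j$ into an earlier group $t'$ and a later group $t''$. On expanding the product, $M_t$ becomes a signed sum of $2^r$ probability laws with all marginals $P$. Making the two groups independent changes each law by at most $2\beta_j$ in total variation. With Hölder's inequality and $Pe^6<\infty$, this gives
$$\int d|M_t-M_{t'}\otimes M_{t''}|\le C\beta_j,\qquad\|M_t-M_{t'}\otimes M_{t''}\|\le C\beta_j^{1/3}.\tag{A.7}$$
We always cut at a largest gap. At most $CN(j+1)^{r-2}$ tuples have largest gap $j$. By (M7), $\sum j\beta_j^{1/3}$ and $\sum j^4\beta_j$ converge, and $j^2\beta_j^{1/3}\to0$.

(i) Here $M_{st}$ is the law of $(\xi_s,\xi_t)$ minus $P\otimes P$. Hölder's inequality gives $|M_{st}\psi|\le C\|g\|_3^2\beta_{|s-t|}^{1/3}$. Sum over $s$ and $t$.

(ii) By stationarity, $M_{s,s+j}$ depends only on $j$; call it $M^{(j)}$. The measure $\Gamma=\sum_{j=-\infty}^\infty|M^{(j)}|$ has $\|\Gamma\|<\infty$ by (A.7), and its marginals are absolutely continuous with respect to $P$. Dominated convergence gives $(P\otimes P)\psi\to0$, and then
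$$N^{-1}E\nu^2\psi=\sum_{|j|<N}(1-|j|/N)M^{(j)}\psi=E\psi(\xi_1,\xi_1)+o(1).$$

For four indices with largest gap $j$, we claim that
$$\|M_t-M_{t_1t_2}\otimes M_{t_3t_4}-M_{t_1t_3}\otimes M_{t_2t_4}-M_{t_1t_4}\otimes M_{t_2t_3}\|\le C\beta_j^{1/3}.\tag{A.8}$$
Indeed, a product with a pair straddling the cut has norm at most $C\beta_j^{1/3}$. If the cut separates two indices from two, the one remaining product is $M_{t'}\otimes M_{t''}$. Otherwise none remains, and $M_{t'}\otimes M_{t''}=0$. So (A.8) follows from (A.7).

The errors in (A.8) sum to at most $CN\sum_{j\le N}(j+1)^2\beta_j^{1/3}=o(N^2)$. Now integrate $\psi(u_1,u_2)\psi(u_3,u_4)$ and sum over $t$. The first product contributes $(E\nu^2\psi)^2$. The second contributes at most
$$N^2\int|\psi(u_1,u_2)\psi(u_3,u_4)|\,d\Gamma(u_1,u_3)\,d\Gamma(u_2,u_4).$$
This is $o(N^2)$ by dominated convergence, because the marginal of $(u_1,u_2)$ is absolutely continuous with respect to $P\otimes P$. The same argument applies to the third product. Thus $\mathrm{Var}(\nu^2\psi)=o(N^2)$.

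(iii) The part of $\psi$ where $\max_ie(u_i)>N^{1/2}$ contributes at most $CN^3P\{e^2I(e>N^{1/2})\}=O(N)$ to $E|\nu^3\psi|$. We may therefore assume also that $|\psi|\le CN$.

Let $a_r=\sum_t\|M_t\|$, the sum being over $r$-tuples. For $r=2,3$ every cut isolates an index, so $a_2$ and $a_3$ are $O(N)$ by (A.7). Then $a_4=O(N^2)$ by (A.8). Cutting each six-tuple and using the first bound in (A.7), we obtain
$$E(\nu^3\psi)^2\le C(a_2a_4+a_3^2)+CN^2\cdot N\sum_j(j+1)^4\beta_j=O(N^3).\qquad∎$$

**Proof of Lemma 3.** Divide the indices into residue classes modulo $\ell=\lceil N^{1/6}\rceil$. For a class of size $K$, replacing its observations by independent ones changes the probability of any event concerning that class by at most $K\beta_\ell$. These errors total $N\beta_\ell\to0$.

Bernstein's inequality states that the mean of $K$ i.i.d. variables with values in $[0,U]$ and variance at most $V$ deviates from its expectation by more than $\theta$ with probability at most $2\exp\{-K\theta^2/(2V+2U\theta)\}$. Apply it to $h^{-k}p((z-Z_t)/h)$, with $U=V=Ch^{-k}$, $K\ge N/(2\ell)$ and $\theta=n^{-0.3}$. The bound is at most
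$$2\exp(-cn^{0.4}/\ell)\le2\exp(-cN^{1/30}).$$
This still tends to zero when summed over the classes and over an $N^{-2}$-net of $G_S$ with $O(N^{2k})$ points. So the claim holds on the net. Both functions in the lemma have Lipschitz constant at most $Ch^{-k-1}\le CN$, which extends it to $G_S$. ∎

## Appendix B: Proof of Theorem 2

We may assume $L\ge2$. Then $F$ is not constant, since otherwise all singletons would be adequate, contrary to (M1). As $G$ is convex, this forces $\mu\le1$. So (C3) holds, and (C1) holds by Remark 1. For an adequate $S\ne S_0$, (K2) and (K4) give
$$\lambda(S)<\frac1{2|S|}\le\frac1{2(|S_0|+\mu)}<\lambda(S_0),$$
and hence $h(S_0)=o(h(S))$. We show that $ch^\alpha\le B(S)\le Ch^\alpha$ with one exponent $\alpha\in\{3,4\}$ common to all adequate $S$. Then $\Lambda=0$, and Theorem 1 applies.

Let $S$ be adequate. By continuity, $F$ depends only on the coordinates in $S$, and we identify it with $F_S$. Since $f_S$ is Lipschitz on the box $G_S$, Taylor's formula gives, uniformly on $G_S$,
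$$q(z)b(z)=-hf_S(z)\sum_{i\in S}\partial_iF(z)\,w_i(z)+O(h^2),\qquad w_i(z)=\int_{z-hv\in G_S}v_i\,p(v)\,dv.\tag{B.1}$$
Here $q$ and $f_S$ lie between positive constants. Let $d_i$ be the distance from $z$ to the nearer face perpendicular to axis $i$. Since $p$ is even in $v_i$,
$$|w_i(z)|\le\int_{|v_i|>d_i/h}|v_i|\,p(v)\,dv\le\frac{Ch}{h+d_i}.\tag{B.2}$$
Hence $\int_{G_S} w_i^2\,dz=O(h)$ and $B(S)=O(h^3)$. There are now two cases, and which one occurs does not depend on $S$.

*Case 1: for some $i$, $\partial_iF$ is not identically zero on a face of $G$ perpendicular to axis $i$.* Then $i\in S$, and $\partial_iF\ne0$ at a relative interior point of the corresponding face of $G_S$. Choose $\delta>0$ with $\int_{v_i>\delta}v_ip(v)\,dv>0$. For $z$ near that point with $d_i\le\delta h$, we have $|w_i(z)|\ge c$ for large $N$, while $w_j(z)\to0$ uniformly for $j\ne i$. By (B.1), $|b|\ge ch$ on a set of volume at least $ch$. Thus $B(S)\ge ch^3$, and $\alpha=3$.

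*Case 2: all these normal derivatives vanish.* Then $|\partial_iF(z)|\le Cd_i$, so (B.1) and (B.2) give $B(S)=O(h^4)$. On the other hand, the symmetry of $p$ gives
$$CB(S)^{1/2}\ge-P(qbF)=\frac1{2h^k}\iint p\Big(\frac{z-z'}h\Big)\{F(z)-F(z')\}^2f_S(z)f_S(z')\,dz\,dz'.$$
By Fatou's lemma, the lower limit of the right side divided by $h^2$ is at least
$$\tfrac12\iint p(v)\{v\cdot\nabla F(z)\}^2f_S(z)^2\,dv\,dz>0 .$$
Thus $B(S)\ge ch^4$, and $\alpha=4$. ∎
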